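# The Order of a Semidefinite Model for the Maximal Ellipsoids of a Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

Fortin solves the trust-region subproblem in $\mathbb R^n$ by inflating an ellipsoid until it touches the unit sphere. His semidefinite program has order $2n+1$, whereas that of Rendl and Wolkowicz has order $n+1$. We determine how much of this difference can be removed, among real semidefinite models in which the center and the positive definite shape matrix of the ellipsoid enter affinely. Any number of auxiliary variables and linear equations is allowed, and $n\ge4$. First, a model that is exact for all ellipsoids, or only for those close to the unit ball, has order at least $2n-3$. Second, if exactness is required only near the maximal ellipsoid of one subproblem with a nonzero linear term, the least order is $n+\Theta(\sqrt{n(m+1)})$ as $n\to\infty$, uniformly in $m$. Here $m$ is the multiplicity of the smallest eigenvalue of the Hessian in the hard case 2, and $m=0$ otherwise. Thus the order can be locally reduced to $n+o(n)$ exactly when $m=o(n)$.

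## Introduction

Consider the problem of minimizing a quadratic function over the unit sphere,

$$\min\{x^TAx-2a^Tx:\ \|x\|=1\},\tag{1}$$

where $A$ is symmetric of order $n$ and $a\neq0$. This is the equality constrained trust-region subproblem. Fortin [8] chooses $\bar\lambda$ so that $B=A-\bar\lambda I\succ0$ and $B^{-1}a$ lies inside the unit ball. He then looks for the largest $r$ such that the ellipsoid

$$E(Z,z)=\{Zu+z:\ \|u\|\le1\},\qquad Z=rB^{-1/2},\quad z=B^{-1}a,$$

is contained in the ball. This *maximal ellipsoid* meets the sphere at the solutions of (1). Containment holds if and only if, for some $\gamma$,

$$\begin{pmatrix}I&z&Z\\ z^T&1-\gamma&0\\ Z&0&\gamma I\end{pmatrix}\succeq0.\tag{2}$$

The resulting semidefinite program has order $2n+1$, about twice that of the Rendl–Wolkowicz program [13]. We ask whether a better description of containment would close this gap.

A *model of order $d$* is a set

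$$L=\{\pi(\omega):\ \omega\in\mathcal A,\ M(\omega)\succeq0\}.$$

Here $\mathcal A$ is a finite dimensional real affine space, $\pi$ is an affine map to pairs $(Z,z)$ with $Z$ symmetric, and $M$ is an affine map to real symmetric matrices of order $d$. Auxiliary variables and linear equations are therefore free, and several matrix inequalities count for the sum of their orders.

Let $\mathcal K$ be the set of pairs $(Z,z)$ such that $Z\succ0$ and $E(Z,z)$ lies in the unit ball. A model is *exact near* $(Z_0,z_0)\in\mathcal K$ if it coincides with $\mathcal K$ on some neighborhood of this point. We write $d(Z_0,z_0)$ for the least order of such a model.

There is some reason to hope for an order close to $n$. For $z=0$ and $Z\succ0$, containment simply reads $Z\preceq I$. Moreover, counting dimensions gives only the lower bound $n+1$.

The answer turns out to depend on the hard case. Let $(Z_0,z_0)$ be the maximal ellipsoid of (1), let $\lambda^*$ be the optimal Lagrange multiplier, and let $m=\dim\mathcal N(A-\lambda^*I)$. For $n\ge4$ we prove

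$$n-2+\max\Big\{m,\ \tfrac1{10}\sqrt{n(m+1)}\Big\}\ \le\ d(Z_0,z_0)\ \le\ \min\Big\{2n+1,\ n+15\sqrt{n(m+1)}\Big\}.\tag{3}$$

In the easy case, the order can thus be lowered locally to $n+O(\sqrt n)$, and the term $\sqrt n$ is necessary. At the other extreme, $m=n-1$ shows that no general replacement for (2) can lower its order by more than four.

The paper is organized in five sections. Section 1 reviews earlier work and Section 2 describes the maximal ellipsoids. The smaller models are built in Section 3. In Section 4 we associate a space of linear maps with an arbitrary model, and in Section 5 we bound its dimension from below.

### 0.1 Notation

The space of real symmetric matrices of order $n$ is $\mathbb S^n$, and $\mathcal N(\cdot)$ denotes a null space. Vectors carry the Euclidean norm. Matrices carry the trace inner product and its norm. We write $t_+=\max\{t,0\}$.

If $\mathcal T$ is a linear space of linear maps into $\mathbb R^k$, then $\Sigma(\mathcal T)$ is the cone of quadratic forms $y\mapsto\sum_i\|T_iy\|^2$, where the sum is finite and $T_i\in\mathcal T$. Its linear span is generated by the forms $\langle Ty,T'y\rangle$ with $T,T'\in\mathcal T$. Hence

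$$\dim\operatorname{span}\Sigma(\mathcal T)\le\binom{\dim\mathcal T+1}{2}.\tag{4}$$

## 1 Literature Review

The inequality (2) appears in Boyd, El Ghaoui, Feron and Balakrishnan [3] and in Ben-Tal and Nemirovski [2]. Fortin [8, §2.2] applied it to (1) and obtained an algorithm parallel to that of Rendl and Wolkowicz [13]. The hard case has long been known as a numerical difficulty; see Moré and Sorensen [12]. We use the terminology of [8], in which the *hard case 2* means that $\lambda^*$ is the smallest eigenvalue of $A$.

The least order of a model of a convex set is known as its semidefinite extension complexity. Gouveia, Parrilo and Thomas [9] characterized it by factorizations of the valid inequalities. The survey [6] describes lower bounds based on dimension, chains of faces and algebraic degree. Averkov [1] gave lower bounds for a different quantity, the order of the largest block.

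The closest results concern a single point in a ball. Kummer [10] proved a linear lower bound for descriptions of the ball in $\mathbb R^n$ without auxiliary variables. Li and Shu [11] showed that the least order is $n$ without auxiliary variables and $\lceil2\sqrt{n-1}\rceil$ with them. For ellipsoids with a positive definite shape matrix, we know of no earlier lower bound beyond the dimension count, and of no earlier local model of order $n+o(n)$.

We borrow several ideas. The first step of Lemma 4.1 is the factorization of [9]. Expanding semialgebraic sums of squares at a generic point is a technique of Scheiderer [14] and Fawzi [5], who used it to show that certain sets have no model at all. Grouping scalar squares into squared norms of vectors is the device behind the small models of the ball [11]. Lemma 2.4 is a standard fact, used for spaces of matrices by Flanders [7].

## 2 Maximal Ellipsoids

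### 2.1 Optimality Conditions and Assumptions

We begin by restating (2) as a quadratic form, after a change of sign in one variable.

**Lemma 2.1** ([2, 3]; see [8, Lemma 2.1]). *Let $Z\in\mathbb S^n$. The set $E(Z,z)$ lies in the unit ball if and only if there is a $\gamma$ for which*

$$\Phi_{Z,z,\gamma}(u,v,\tau)=\|v\|^2+\gamma\|u\|^2+(1-\gamma)\tau^2-2v^TZu-2\tau z^Tv$$

*is positive semidefinite on $\mathbb R^n\times\mathbb R^n\times\mathbb R$.* □

For unit vectors $u,v$, define

$$\ell_{u,v}(Z,z)=2-2v^T(Zu+z)=\Phi_{Z,z,\gamma}(u,v,1).$$

This affine function is nonnegative on $\mathcal K$. We call $(Z,z)\in\mathcal K$ *maximal* if $E(Z,z)$ meets the unit sphere. In that case there are unit vectors $u,v$ with $v=Zu+z$, which we call a *contact pair*.

**Lemma 2.2.** *Let $(Z,z)$ be maximal, with $z\ne0$ and contact pair $(u,v)$. Then the number $\gamma$ in Lemma 2.1 is unique, and*

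$$Zv=\gamma u,\qquad 0<\gamma<1,\qquad Z\preceq\sqrt\gamma\,I .$$

*Moreover, $m:=\dim\mathcal N(\sqrt\gamma\,I-Z)$ is at most $n-1$.*

*Proof.* Semidefiniteness of $\Phi$ gives $0\le\gamma\le1$ and $Z^2\preceq\gamma I$. It also forces $z=0$ if $\gamma=1$. Since $\Phi$ vanishes at $(u,v,1)$, so does its gradient, and thus $Zv=\gamma u$. Hence $\gamma=\|Zv\|>0$. Finally, $m=n$ would give $\|Zv\|=\sqrt\gamma\neq\gamma$. □

We call $m$ the *multiplicity* of $(Z,z)$. It agrees with the number $m$ of the introduction. Indeed, if $Z=rB^{-1/2}$ and $z=B^{-1}a$, then $Bv-a=r^2Z^{-1}u=(r^2/\gamma)v$. Therefore $\lambda^*=\bar\lambda+r^2/\gamma$ and

$$A-\lambda^*I=r^2(Z^{-2}-\gamma^{-1}I).$$

The next lemma lets us vary an ellipsoid while prescribing its contact pair.

**Lemma 2.3.** *Let $u,v$ be unit vectors, let $0<s<1$, and let $R\succeq0$ satisfy $Rv=0$. Define*

$$t=sv-s^2u,\qquad Z=sI-\frac{tt^T}{v^Tt}-R,\qquad z=v-Zu.\tag{2.1}$$

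*If $Z\succ0$, then $(Z,z)\in\mathcal K$ and, for all unit vectors $u',v'$,*

$$\ell_{u',v'}(Z,z)=\|v'-v\|^2+s^2\|u'-u\|^2-2(v'-v)^TZ(u'-u).\tag{2.2}$$

*Conversely, a pair $(Z,z)$ as in Lemma 2.2 has the form (2.1), with $s=\sqrt\gamma$ and $\operatorname{rank}R=n-m-1$.*

*Proof.* We have $v^Tt\ge s-s^2>0$ and $Zv=s^2u$. Thus $z^Tv=1-s^2$. Together with $v=Zu+z$, these equations say that the gradient of $\Phi=\Phi_{Z,z,s^2}$ vanishes at $(u,v,1)$. Therefore

$$\Phi(u',v',\tau)=\Phi(u'-\tau u,\ v'-\tau v,\ 0).$$

This proves (2.2). The right-hand side is nonnegative because $0\prec Z\preceq sI$, so $(Z,z)\in\mathcal K$.

For the converse, $sI-Z$ is positive semidefinite of rank $n-m$ and maps $v$ to $t$. Subtracting $tt^T/(v^Tt)$ is one step of Cholesky elimination. It leaves a positive semidefinite matrix of rank $n-m-1$ that annihilates $v$. □

From now on we assume that $n\ge4$ and that $(Z_0,z_0)$ is maximal with $z_0\neq0$. We denote its multiplicity by $m$, its value of $\gamma$ by $\gamma_0=s_0^2$, and a contact pair by $(u_0,v_0)$.

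### 2.2 Background Results

**Lemma 2.4.** *Let $C(\theta)$ be a family of linear maps between finite dimensional spaces, differentiable at $\theta=0$. Suppose $\operatorname{rank}C(\theta)\le\operatorname{rank}C(0)$ for small $\theta$. Then $C'(0)$ maps $\mathcal N(C(0))$ into the range of $C(0)$.*

*Proof.* Let $C(0)b_1,\dots,C(0)b_r$ be a basis of the range, and let $C(0)b=0$. If $C'(0)b$ were outside the range, the vectors $C(\theta)b_1,\dots,C(\theta)b_r,\ C(\theta)b/\theta$ would be independent for small $\theta\ne0$. □

We also use two standard facts [4, Chapters 6 and 7]. A semialgebraic family of nonempty sets admits a semialgebraic selection. A semialgebraic map on a smooth semialgebraic manifold is $C^1$ on a dense open subset.

## 3 Constructing a Smaller Model

The order of (2) comes from the $2n$ coordinates of $u$ and $v$, which are used to express the terms $v^TZu$. We show that about $n$ vector-valued maps can express the same terms.

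**Lemma 3.1.** *Let $n',h,j$ be positive integers with $n'\le hj^2$, and let $k=j^2+1$. Let $H_0$ be a positive definite quadratic form in $(u,v)\in\mathbb R^{n'}\times\mathbb R^{n'}$. There is a space $\mathcal T$ of linear maps into $\mathbb R^k$, with $\dim\mathcal T\le hj^2+4h$, such that*

$$H_0+\alpha\|u\|^2+v^TSu\in\Sigma(\mathcal T)$$

*for all sufficiently small $\alpha\in\mathbb R$ and $S\in\mathbb S^{n'}$.*

*Proof.* Pad $u$ and $v$ with zeros and arrange them as $hj\times j$ matrices. Put $X=(v+u)/2$ and $Y=(v-u)/2$. For a matrix $W$ of this size, let $W_1,\dots,W_h$ be its $j\times j$ blocks.

For $j\times j$ matrices we have $(\operatorname{tr}C)^2\le j\|C\|^2$. Hence there is an invertible self-adjoint operator $Q$ on these matrices such that

$$\|Q(C)\|^2=2j\|C\|^2-(\operatorname{tr}C)^2 .$$

Identify $\mathbb R^k$ with the pairs formed by a scalar and a $j\times j$ matrix. Define the following linear maps of $(u,v)$:

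$$T_W=\big(\langle W,X\rangle,\ Q(W^TY)\big),\qquad U_l=\big(0,\ Q^{-1}(Y_l)\big),\quad l=1,\dots,h.$$

They span a space of dimension at most $hj^2+h$. Since $\operatorname{tr}(W^TY)=\langle W,Y\rangle$,

$$\|T_W\|^2=\langle W,u\rangle\langle W,v\rangle+2j\|W^TY\|^2 .$$

Also $\langle T_{W'},U_l\rangle=\langle W'^TY,Y_l\rangle$ for every $W'$. Using $W^TY=\sum_lW_l^TY_l$, we obtain

$$\|W^TY\|^2=\sum_l\langle W_lW^TY,Y_l\rangle=\sum_l\langle T_{WW_l^T},U_l\rangle .$$

Consequently

$$\langle W,u\rangle\langle W,v\rangle=\|T_W\|^2-2j\sum_{l=1}^h\langle T_{WW_l^T},U_l\rangle.\tag{3.1}$$

By the spectral theorem, every form $v^TSu$ with $S$ symmetric is thus a linear combination of inner products of our maps.

Grouping the squares in $\|u\|^2$ into sets of $j^2$ writes this form as a sum of $h$ squared norms. Add the corresponding $h$ maps, and let $T_1,\dots,T_b$ be a basis of the space obtained so far.

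For small $\epsilon>0$, the form $H_0-\epsilon\sum_{i\le b}\|T_i\|^2$ is positive definite in at most $2hj^2$ variables. It is therefore a sum of squared norms of $2h$ further maps $T_{b+1},\dots,T_{b+2h}$. Let $\mathcal T$ be the span of all the $T_i$.

The linear map $\Gamma\mapsto\sum_{i,i'}\Gamma_{ii'}\langle T_i,T_{i'}\rangle$ sends $\mathbb S^{b+2h}$ onto $\operatorname{span}\Sigma(\mathcal T)$, so it is open. It sends positive semidefinite matrices into $\Sigma(\mathcal T)$, and it sends a positive definite diagonal matrix to $H_0$. Hence $\Sigma(\mathcal T)$ contains a neighborhood of $H_0$ in its span. That span contains $\|u\|^2$ and all forms $v^TSu$. □

The directions in which the hard case makes $\Phi$ singular are handled by a Schur complement.

**Theorem 3.1.** *If $n\ge4$ and $(Z_0,z_0)$ is maximal, with $z_0\ne0$ and multiplicity $m$, then*

$$d(Z_0,z_0)\le n+15\sqrt{n(m+1)}.$$

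*Proof.* Let $E_0=\mathcal N(s_0I-Z_0)$ and $n'=n-m$. Split $(u,v,\tau)$ into

$$y'\in E_0^\perp\times E_0^\perp,\qquad y''\in E_0\times E_0\times\mathbb R\cong\mathbb R^{2m+1}.$$

The eigenvalues of $Z_0$ on $E_0^\perp$ lie in $(0,s_0)$. Hence the restriction $H_0$ of $\Phi_{Z_0,z_0,\gamma_0}$ to $y''=0$ is positive definite.

Fix $j\ge1$, let $h=\lceil n'/j^2\rceil$, and take $\mathcal T$ from Lemma 3.1. Let $\widehat{\mathcal T}$ consist of the maps $Ty'+Cy''$, where $T\in\mathcal T$ and $C$ is any $k\times(2m+1)$ matrix. Its dimension $d$ satisfies

$$d\le(n-m+j^2)+4h+(j^2+1)(2m+1)=n+(m+1)+4h+2(m+1)j^2.\tag{3.2}$$

For a basis $\widehat T_1,\dots,\widehat T_d$, consider the model

$$L=\Big\{(Z,z):\ \Phi_{Z,z,\gamma}=\sum_{i,i'}\Gamma_{ii'}\langle\widehat T_i,\widehat T_{i'}\rangle\ \text{ for some }\gamma\in\mathbb R,\ \Gamma\succeq0\Big\}.$$

It has order $d$, because the displayed identity is a system of affine equations in $(Z,z,\gamma,\Gamma)$. By Lemma 2.1, every point of $L$ with $Z\succ0$ belongs to $\mathcal K$.

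Conversely, let $(Z,z)\in\mathcal K$ be close to $(Z_0,z_0)$, and choose $\gamma$ with $\Phi_{Z,z,\gamma}\succeq0$. Since $\gamma\in[0,1]$ and $\gamma_0$ is unique, compactness shows that $\gamma$ is close to $\gamma_0$. The restriction of $\Phi_{Z,z,\gamma}$ to $y''=0$ is

$$H=H_0+(\gamma-\gamma_0)\|u\|^2-2v^T(Z-Z_0)u .$$

It is positive definite and, by Lemma 3.1, lies in $\Sigma(\mathcal T)$. Completing the square gives

$$\Phi_{Z,z,\gamma}=H(y'+Ky'')+H''(y'')$$

for some matrix $K$ and some positive semidefinite form $H''$. Both terms belong to $\Sigma(\widehat{\mathcal T})$, so $(Z,z)\in L$. Thus $L$ is exact near $(Z_0,z_0)$.

It remains to choose $j$. Let $\varrho=\sqrt{n(m+1)}$, so that $\varrho\ge\max\{2,m+1\}$. Take $j=\lceil\sqrt{\varrho/(m+1)}\,\rceil$. Then $(m+1)j^2\le4\varrho$ and $h\le\varrho+1$. Now (3.2) gives $d\le n+13\varrho+4\le n+15\varrho$. □

## 4 Reformulating a Model Using Linear Maps

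We now show that every model, however it is constructed, gives rise to identities like those of Section 3. Let $N=n-2$.

**Lemma 4.1.** *Suppose a model of order $d$ is exact near $(Z_0,z_0)$. Then there exist*

1. *an integer $k\ge1$ and a linear space $\mathcal V$ of pairs $(F,G)$ of $k\times N$ matrices, whose dimension $D$ satisfies $D+k\le d$;*
2. *a nonempty open interval $J\subset(0,1)$;*
3. *a matrix $P_0\succeq0$ of order $N$ with $\dim\mathcal N(P_0)\ge m-1$, and a relatively open neighborhood $\mathcal P$ of $P_0$ in the positive semidefinite cone,*

*with the following property. For every $s\in J$ and $P\in\mathcal P$, there are finitely many $(F_i,G_i)\in\mathcal V$ such that*

$$\sum_i\|F_ix+G_iy\|^2=\|y-sx\|^2+2y^TPx\qquad\text{for all }x,y\in\mathbb R^N.\tag{4.1}$$

*Proof.* Let the model $L$ agree with $\mathcal K$ on an open neighborhood $\mathcal U$ of $(Z_0,z_0)$, on which $Z\succ0$. Replace $\mathcal A$ by the affine hull of the feasible set. Then compress $M$ to its range at a relative interior point of that set. This preserves $L$, does not increase $d$, and makes the matrix inequality strictly feasible.

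*Step 1: factorization.* Write $(Z_0,z_0)$ in the form (2.1) with data $(u_0,v_0,s_0,R_0)$. For a pair $p=(u,v)$ of unit vectors, put

$$R_p=(I-vv^T)R_0(I-vv^T),$$

and let $e_p$ be the point (2.1) with data $(u,v,s_0,R_p)$. This point depends continuously on $p$. Hence $e_p\in\mathcal U$ for all $p$ in some open semialgebraic neighborhood $\Omega$ of $(u_0,v_0)$ in the product of the two spheres.

For $p\in\Omega$, Lemma 2.3 gives $e_p\in L$ and $\ell_p(e_p)=0$. Thus $e_p$ is a local minimizer of $\ell_p$ on $L$, and by convexity a global one. Semidefinite duality under strict feasibility provides $Y(p)\succeq0$ such that

$$\ell_p(\pi(\omega))=\langle M(\omega),Y(p)\rangle\qquad\text{for all }\omega\in\mathcal A .$$

Choose $Y(p)$ semialgebraically and let $C(p)=Y(p)^{1/2}$. For each $e\in L$, take a feasible $\omega$ with $\pi(\omega)=e$, and write $M(\omega)=\sum_ib_ib_i^T$. Then

$$\ell_{p'}(e)=\sum_i\|C(p')b_i\|^2\qquad\text{for all }p'\in\Omega.\tag{4.2}$$

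*Step 2: the space $\mathcal V$.* Fix $p=(u,v)\in\Omega$, with $u\ne\pm v$, near which $C$ is $C^1$ and has constant rank $k$. Identify $\{u,v\}^\perp$ with $\mathbb R^N$, and the range of $C(p)$ with $\mathbb R^k$. For $x,y\in\{u,v\}^\perp$, consider the curve

$$p(\theta)=\Big(\frac{u+\theta x}{\|u+\theta x\|},\ \frac{v+\theta y}{\|v+\theta y\|}\Big).$$

For $b\in\mathcal N(C(p))$ we have

$$C(p(\theta))b=\theta\,(F_bx+G_by)+o(\theta),$$

where $F_b$ and $G_b$ depend linearly on $b$. By Lemma 2.4 they take values in $\mathbb R^k$. Let $\mathcal V$ be the space of pairs $(F_b,G_b)$. Its dimension is at most $d-k$.

*Step 3: the identities.* Let $P_0$ be the compression of $R_p$ to $\{u,v\}^\perp$. Its rank is at most $n-m-1=N-(m-1)$. Let $f$ be a unit vector in $\operatorname{span}\{u,v\}$ orthogonal to $v$. Since $R_p\succeq0$, there are $c\in\mathbb R^N$ and $\beta\ge0$ such that

$$(w+\tau f)^TR_p(w+\tau f)=(w+\tau c)^TP_0(w+\tau c)+\beta\tau^2\qquad(w\in\{u,v\}^\perp).$$

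Replacing $P_0$ by $P\succeq0$ in this formula defines a matrix $R\succeq0$ with $Rv=0$ and compression $P$.

Let $e$ be the point (2.1) with data $(u,v,s,R)$. For $(s,P)$ close to $(s_0,P_0)$, it lies in $\mathcal U\cap\mathcal K\subset L$. This determines $J$ and $\mathcal P$.

Since $\ell_p(e)=0$, the vectors $b_i$ in (4.2) belong to $\mathcal N(C(p))$. Put $p'=p(\theta)$ in (4.2) and (2.2), divide by $\theta^2$, and let $\theta\to0$. As $t\perp x,y$, we have $y^TZx=s\,y^Tx-y^TPx$, and (4.1) follows. Its right-hand side is not identically zero, so $k\ge1$. □

We keep these objects for the rest of the paper, and record two consequences of (4.1).

First, substitute $y=sx+\eta$ and put $T_i=F_i+sG_i$. Comparing coefficients gives

$$\sum_iT_i^TT_i=2sP,\qquad\sum_iG_i^TT_i=P,\qquad\sum_iG_i^TG_i=I.\tag{4.3}$$

Second, differences of elements of $\mathcal P$ span $\mathbb S^N$. Hence for every $S\in\mathbb S^N$ there are real numbers $\epsilon_i$ and pairs $(F_i,G_i)\in\mathcal V$ such that

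$$\sum_i\epsilon_i\|F_ix+G_iy\|^2=2y^TSx.\tag{4.4}$$

**Lemma 4.2.** *Let $U$ be a subspace of $\mathbb R^N$. The pairs $(F,G)\in\mathcal V$ for which both $F$ and $G$ vanish on $U$ form a subspace of codimension at least $\dim U$. In particular, $D\ge N$.*

*Proof.* Restrict (4.4) to $x,y\in U$. The right-hand sides form a space of dimension $\binom{\dim U+1}2$. Now apply (4) to the restricted maps. □

For $s\in J$ and a subspace $E\subset\mathbb R^N$, define

$$\mathcal T_s=\{F+sG:(F,G)\in\mathcal V\},\qquad\mathcal T_s(E)=\{T\in\mathcal T_s:\ TE=0\}.$$

The next lemma is where the multiplicity enters.

**Lemma 4.3.** *Let $1\le\mu\le m-1$. There is a nonempty open set $\mathcal O$ of linearly independent $\mu$-tuples in $\mathbb R^N$ with the following property. If $E$ is the span of a tuple in $\mathcal O$, then $E=\mathcal N(P)$ for some $P\in\mathcal P$, and*

$$\dim\mathcal T_s(E)\ge N-\mu\qquad\text{for all }s\in J .$$

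*Proof.* A small positive semidefinite perturbation of $P_0$ gives $P_1\in\mathcal P$ with $\dim\mathcal N(P_1)=\mu$. Let $\mathcal O$ be a small neighborhood of a basis of this null space. A rotation close to the identity then carries $P_1$ to a matrix $P\in\mathcal P$ with null space $E$.

Every symmetric $P'$ close to $P$ with $P'E=0$ also lies in $\mathcal P$. By the first equation of (4.3), its quadratic form belongs to $\Sigma(\mathcal T_s(E))$. These matrices $P'$ span a space of dimension $\binom{N-\mu+1}2$, and (4) applies. □

## 5 Lower Bounds

### 5.1 The Cost of the Hard Case

Our first bound uses the variation of $s=\sqrt\gamma$. If the model is too small, then for each $s$ the space $\mathcal V$ contains a copy of $\mathbb R^N$ of a special form. We show that this copy must move with $s$, and that its derivative is a second, independent copy.

**Theorem 5.1.** *If $n\ge4$ and $(Z_0,z_0)$ is maximal, with $z_0\ne0$ and multiplicity $m$, then*

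$$d(Z_0,z_0)\ge n+m-2 .$$

*Proof.* We prove that $D+k\ge N+m$. For $m\le1$ this follows from Lemma 4.2. Let $m\ge2$, and suppose that

$$D+k\le N+m-1.\tag{5.1}$$

Put $\mu=\min\{m-1,N-1\}\ge1$, take $\mathcal O$ from Lemma 4.3, and fix $s\in J$. We claim that

$$\dim\mathcal T_s+k\le N+\mu.\tag{5.2}$$

This is clear if $\mu=m-1$. Otherwise $m=N+1$ and $P_0=0$. Then (4.3) with $P=0$ yields a nonzero pair with $F+sG=0$. Thus $\dim\mathcal T_s\le D-1$, and (5.2) holds again.

*Step 1: a common range.* We find a unit vector $\xi\in\mathbb R^k$ and a nonempty open set $\mathcal O'\subset\mathcal O$ such that, for every tuple in $\mathcal O'$, all maps in $\mathcal T_s(E)$ have range in $\mathbb R\xi$.

There is nothing to prove if $k=1$. Let $k\ge2$, so that $\dim\mathcal T_s\le N+\mu-2$. Consider the evaluation map

$$\mathcal T_s\to(\mathbb R^k)^\mu,\qquad T\mapsto(Tx_1,\dots,Tx_\mu).\tag{5.3}$$

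Its rank is largest on a dense open set of tuples. Let $\mathcal O'\subset\mathcal O$ be a product of $\mu$ open balls inside this set.

For a tuple in $\mathcal O'$ with span $E$, let $X_E$ be the sum of the ranges of the maps in $\mathcal T_s(E)$. It is nonzero because $\mu<N$. The kernel of (5.3) is $\mathcal T_s(E)$. Moving one $x_l$ in an arbitrary direction and applying Lemma 2.4, we see that the range of (5.3) contains $(X_E)^\mu$. Therefore

$$\dim\mathcal T_s\ge N-\mu+\mu\dim X_E,$$

which forces $\dim X_E=1$.

Suppose two tuples in $\mathcal O'$ differ in only one vector, and that their spans $E,E'$ satisfy $X_E\ne X_{E'}$. Evaluate $\mathcal T_s$ on the $\mu-1$ common vectors. The range contains $(X_E\oplus X_{E'})^{\mu-1}$, and the kernel contains $\mathcal T_s(E)\oplus\mathcal T_s(E')$. Hence

$$\dim\mathcal T_s\ge2(\mu-1)+2(N-\mu)=2N-2\ge N+\mu-1,$$

a contradiction. Any two tuples in $\mathcal O'$ are joined by changing one vector at a time. So $X_E$ is a fixed line $\mathbb R\xi$.

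*Step 2: a copy of $\mathbb R^N$.* We show that for every $w\in\mathbb R^N$ there is a pair $(F,G)\in\mathcal V$ with

$$F+sG=\xi w^T,\qquad G^T\xi=\frac{w}{2s}.\tag{5.4}$$

Take a tuple in $\mathcal O'$ and $P\in\mathcal P$ with null space $E$. In (4.3) we have $T_i\in\mathcal T_s(E)$, so $T_i=\xi w_i^T$ for some $w_i$. The first two equations become

$$\sum_iw_iw_i^T=2sP,\qquad\sum_i(G_i^T\xi)w_i^T=P .$$

For any $x$, the pair $\frac1{2s}\sum_i(w_i^Tx)(F_i,G_i)$ therefore satisfies (5.4) with $w=Px$.

The vectors $w$ for which (5.4) is solvable form a subspace. We have shown that it contains $E^\perp$ for every tuple in $\mathcal O'$. Since $\mu<N$ and $\mathcal O'$ is open, no nonzero vector lies in all the spaces $E$. The subspace is thus $\mathbb R^N$. Choosing solutions on a basis gives a linear map $\sigma_s:\mathbb R^N\to\mathcal V$ that solves (5.4). It is injective by the first equation.

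*Step 3: differentiation in $s$.* The conditions on $(s,\xi,\sigma_s)$ are polynomial equations, and they are solvable for every $s\in J$. Choose $\xi$ and $\sigma_s$ semialgebraically, and fix a value of $s$ where both are differentiable. Write $\sigma_sw=(F,G)$ and denote derivatives by dots. Then $\xi^T\dot\xi=0$, and (5.4) gives

$$\dot F+s\dot G+G=\dot\xi w^T,\qquad\dot G^T\xi+G^T\dot\xi=-\frac{w}{2s^2}.\tag{5.5}$$

Suppose that $\dot\sigma_sw=\sigma_sw'$ for some $w'$. Then $\dot F+s\dot G=\xi w'^T$ and $\dot G^T\xi=w'/(2s)$. The first equation of (5.5) becomes $G=\dot\xi w^T-\xi w'^T$. It follows that

$$w'=-G^T\xi=-\frac w{2s},\qquad G^T\dot\xi=\|\dot\xi\|^2w .$$

Substituting in the second equation of (5.5), we obtain

$$\Big(\|\dot\xi\|^2+\frac1{4s^2}\Big)w=0 .$$

Hence $w=0$. So $\dot\sigma_s$ is injective, and its range meets that of $\sigma_s$ only at zero. Both ranges lie in $\mathcal V$, so $D\ge2N$. Then $D+k\ge2N+1\ge N+m$, which contradicts (5.1). □

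**Corollary 5.1.** *Let $n\ge4$. Every model that is exact near the unit ball $(I,0)$ has order at least $2n-3$. In particular, this holds for every model whose points with $Z\succ0$ are exactly those of $\mathcal K$.*

*Proof.* Take $u=v$ and $R=0$ in Lemma 2.3. This gives

$$Z=sI-(s-s^2)vv^T,\qquad z=(1-s^2)v,$$

a maximal ellipsoid of multiplicity $n-1$. It tends to $(I,0)$ as $s\nearrow1$. A model exact near $(I,0)$ is therefore exact near one of these ellipsoids, and Theorem 5.1 applies. □

### 5.2 The Square Root Term

We now show that the second term in Theorem 3.1 has the right size. In (4.4) the pure terms in $x$ and in $y$ must cancel. The next lemma counts the conditions that this cancellation imposes.

For $x\in\mathbb R^N$ and $g=(F,G)\in\mathcal V$, write $g(x)=(Fx,Gx)\in\mathbb R^{2k}$.

**Lemma 5.1.** *Let $\mu\ge1$ and $q>0$. Suppose the map $g\mapsto(g(x_1),\dots,g(x_\mu))$ has rank at most $q$ on $\mathcal V$ for every $\mu$-tuple. Then*

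$$\binom{D+1}2-\binom{N+1}2\ \ge\ \frac{\mu N}2\Big(\frac Nq-1\Big).$$

*Proof.* For $x,x'\in\mathbb R^N$, define a quadratic form on $\mathcal V$ by

$$\psi_{x,x'}(g)=\langle g(x),g(x')\rangle .$$

Let $\Psi$ be the span of these forms. We bound $\dim\Psi$ from both sides.

Given $S\in\mathbb S^N$, take $\epsilon_i$ and $g_i=(F_i,G_i)$ from (4.4). Then

$$\sum_i\epsilon_iF_i^TF_i=\sum_i\epsilon_iG_i^TG_i=0,\qquad\sum_i\epsilon_iG_i^TF_i=S .$$

Thus the functional $\psi\mapsto\sum_i\epsilon_i\psi(g_i)$ annihilates $\Psi$, and it takes the value $x^TSx$ on the form $g\mapsto\langle Fx,Gx\rangle$. A basis of $\mathbb S^N$ gives independent functionals of this kind. Therefore

$$\dim\Psi\le\binom{D+1}2-\binom{N+1}2 .$$

For the lower bound, put $\mathcal V_0=\mathcal V$. For $i\ge1$, choose $x_i$ to maximize the rank of $g\mapsto g(x_i)$ on $\mathcal V_{i-1}$, and let $\mathcal V_i\subset\mathcal V_{i-1}$ be the kernel. By hypothesis, $\mathcal V_i$ has codimension at most $\lceil i/\mu\rceil q$ in $\mathcal V$.

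Suppose that $\psi_{x_i,x}$ vanishes on $\mathcal V_{i-1}$. For $g\in\mathcal V_{i-1}$ and $g'\in\mathcal V_i$,

$$0=\psi_{x_i,x}(g+g')-\psi_{x_i,x}(g)=\langle g(x_i),g'(x)\rangle .$$

By Lemma 2.4, applied to evaluation at $x_i+\theta x$, the vector $g'(x)$ equals $g(x_i)$ for some $g\in\mathcal V_{i-1}$. Hence $g'(x)=0$ for every $g'\in\mathcal V_i$. By Lemma 4.2, the vectors $x$ with this last property form a space of dimension at most $\lceil i/\mu\rceil q$.

The restrictions of the forms $\psi_{x_i,x}$ to $\mathcal V_{i-1}$ thus span at least $(N-\lceil i/\mu\rceil q)_+$ dimensions. All forms $\psi_{x_l,x}$ with $l<i$ vanish on $\mathcal V_{i-1}$. These dimensions therefore add up, and

$$\dim\Psi\ge\mu\sum_{l\ge1}(N-lq)_+\ge\mu\Big(\frac{N^2}{2q}-\frac N2\Big).$$

The last inequality holds because the trapezoidal rule overestimates the integral of the convex function $t\mapsto(N-tq)_+$ on $[0,\infty)$. □

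**Theorem 5.2.** *If $n\ge4$ and $(Z_0,z_0)$ is maximal, with $z_0\ne0$ and multiplicity $m$, then*

$$d(Z_0,z_0)\ge n-2+\tfrac1{10}\sqrt{n(m+1)} .$$

*Proof.* Apply Lemma 4.1 with $d=d(Z_0,z_0)$. Let $\delta=d-N$ and $\mu=\max\{m-1,1\}$. Lemma 4.2 gives $\delta\ge k\ge1$, and Theorem 5.1 gives $\delta\ge m$. Thus $\mu\le\delta$. If $\delta>N$ the result is clear, since $N\ge n/2$ and $m+1\le n$. So assume $\delta\le N$.

We check that Lemma 5.1 applies with $q=4\delta$. If $m\le1$, then $\mu=1$ and the rank in question is at most $2k\le2\delta$.

If $m\ge2$, the largest rank is attained on a dense set of tuples, hence at a tuple in the set $\mathcal O$ of Lemma 4.3. Let $E$ be its span. For each $s\in J$, the map $(F,G)\mapsto(F+sG)|_E$ has rank

$$\dim\mathcal T_s-\dim\mathcal T_s(E)\le D-N+\mu\le2\delta .$$

Two distinct values of $s$ determine both $F|_E$ and $G|_E$. So the rank in question is at most $4\delta$.

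Since $D\le N+\delta-1$, Lemma 5.1 now gives

$$\frac{3\delta N}2\ \ge\ \frac{(D-N)(D+N+1)}2\ \ge\ \frac{\mu N}2\Big(\frac N{4\delta}-1\Big).$$

Hence $\mu N\le4\delta(3\delta+\mu)\le16\delta^2$. Finally, $\mu\ge(m+1)/3$ and $N\ge n/2$, so $\delta^2\ge n(m+1)/96$. □

Theorems 3.1, 5.1 and 5.2, together with the model (2), prove (3).

## Conclusion

For $n\ge4$, the matrix inequality behind Fortin's semidefinite program is within four of the least possible order, among models that are affine in $(Z,z)$ and exact for all positive definite $Z$. The factor of two that separates it from the Rendl–Wolkowicz program comes from hard cases of high multiplicity. Near one maximal ellipsoid with nonzero center and multiplicity $m$, the least order is $n+\Theta(\sqrt{n(m+1)})$.

These results concern the total order of models in which the shape matrix is a variable. They do not bound the order of the largest block, nor the order of a program built for one fixed matrix $B$. The models of Section 3 use many auxiliary variables and may be exact only on a small neighborhood, so we claim no computational advantage for them.

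Two questions remain. We have not determined which value between $2n-3$ and $2n+1$ is the least order of a general model. We also do not know the best constant in front of $\sqrt{n(m+1)}$.
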